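\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\gm}{gm}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand\Z{\mathbb{Z}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\M{\mathcal{M}}
\newcommand\V{\mathcal{V}}
\newcommand\U{\mathcal{U}}
\newcommand\ii{\mathbf{i}}

\title{A Short Convergence Proof for the Identification of the Multivariate Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the estimators proposed by Amblard and Coeurjolly for the Hurst exponents, variances, correlations and asymmetry coefficients of the multivariate fractional Brownian motion. We give a short, self-contained proof of their almost sure convergence and of their central limit theorem, including the long-range dependent case. One Gaussian integration by parts reduces the central limit theorem to the fact that an empirical covariance has variance $O(1/n)$, uniformly in its lag. We also find the limit law when a correlation or an asymmetry coefficient vanishes. Contrary to a remark in the original paper, it need not be Gaussian.
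\end{abstract}

\section{Introduction, main results}

Signals recorded in several regions of a brain, or on several assets of a market, are often both fractal and mutually dependent. The multivariate fractional Brownian motion (mfBm) is a basic Gaussian model for such data. To identify it from one sampled path, \citet{AC11} apply dilated versions of a filter with $q$ vanishing moments, and regress the logarithms of the empirical covariances on the logarithm of the dilation. Their main result is that the estimators converge almost surely, and are asymptotically normal at rate $\sqrt n$ when $q>H^\vee+1/4$, where $H^\vee$ is the largest Hurst exponent.

The difficulty lies in the joint normality of the empirical covariances, a question with a long history (see \citealp{Han76}). Three routes to it are in common use for fractional processes. The original proof invokes Theorem~4 of \citet{Arc94} on general nonlinear functionals of Gaussian vectors, which rests on Hermite expansions and the diagram formula. The recent work of \citet{BYZ25} on the mfBm does the same. A second route uses Wiener chaos and estimates contractions, which here are fourfold sums of products of four covariances \citep{NPP11}. The third and most elementary route rewrites a quadratic form in independent variables, diagonalizes it, bounds its largest eigenvalue by matrix norm inequalities and applies Lindeberg's theorem \citep{IL97,Beg07}. See \citet{Vii15} for a streamlined account of the last two, and \citet{AD18} for multivariate wavelet covariances. Each route computes a variance and then needs a second, different estimate, on diagrams, contractions or eigenvalues.

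We show that no second estimate is needed. Let $S_n$ be a centered and normalized combination of empirical covariances. Integration by parts gives
\[
\frac{d}{d\lambda}\E[e^{\ii\lambda S_n}]=-\lambda\,\E[G_ne^{\ii\lambda S_n}],
\]
where $G_n$ is again a combination of empirical covariances, the one at lag $k$ being weighted by the true covariance $r(k)$. Each of them has standard deviation $O(n^{-1/2})$, whatever the lag. By the triangle inequality, the fluctuation of $G_n$ is $O(n^{-1/2}\sum_{|k|<n}|r(k)|)$, which tends to zero when $q>H^\vee+1/4$. Thus $G_n$ is asymptotically constant, and $S_n$ is asymptotically Gaussian.

The use of such a differential equation goes back to \citet{Ste72} and \citet{Tik80}. The closest work is that of \citet[Theorem~4 and Section~6]{NO08}. They obtain the equation by Malliavin calculus and, for a scalar fBm with $H<1/2$, also arrange $G_n$ by lags. They conclude by the ergodic theorem, using $\sum_k|r(k)|<\infty$. That condition fails in our problem when $q=1$ and $1/2<H^\vee<3/4$. Our contribution is to replace the ergodic theorem by the variance bound that is uniform in the lag. This handles short and long memory in the same line. Besides textbook facts on convergence of random variables, the proof uses only Taylor's formula and finite-dimensional integration by parts. No result of \citet{AC11} is assumed.

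In constructing their estimators, Amblard and Coeurjolly suppose that no correlation or asymmetry coefficient is zero. We prove their whole result under that hypothesis, after correcting a sign in the asymmetry estimator. They also assert that the hypothesis can be dropped. This is not so: we give the correct limit in that case, together with a counterexample. These comments refer to the arXiv version of February 2011.

Section~\ref{sec:model} introduces the model and the filters, and Section~\ref{sec:estim} the estimators. The convergence results are stated in Section~\ref{sec:conv} and the counterexample in Section~\ref{sec:example}. All proofs are gathered in Section~\ref{sec:proofs}; the main argument is in Section~\ref{ssec:clt}.

\section{Multivariate fBm, filtered signals}\label{sec:model}

\subsection{The model}

The mfBm $x=(x_1,\ldots,x_p)$ is a centered Gaussian process with covariance
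\begin{equation}\label{eq:cov}
\E[x_i(s)x_j(t)]=\frac{\sigma_i\sigma_j}{2}\big\{w_{ij}(-s)+w_{ij}(t)-w_{ij}(t-s)\big\},
\end{equation}
where
\[
w_{ij}(h)=(\rho_{ij}-\eta_{ij}\sign h)\,|h|^{H_i+H_j};
\]
see \citet{LPS09} and \citet{ACLP13}. Here $H_i\in(0,1)$, $\sigma_i>0$, $\rho_{ij}=\rho_{ji}$, $\rho_{ii}=1$ and $\eta_{ij}=-\eta_{ji}$. We allow any parameters for which \eqref{eq:cov} is a covariance. As in the original estimation problem, $H_i+H_j\ne1$ for $i\neq j$. We write $H^\vee=\max_iH_i$.

\subsection{Filtering and decay of the covariances}

Fix integers $\ell,q\ge1$ and a nonzero filter $a=(a_0,\ldots,a_\ell)$ with $\sum_kk^ba_k=0$ for $b=0,\ldots,q-1$. For an integer dilation $m\ge1$, put
\[
x_i^m(t)=\sum_{k=0}^{\ell}a_k\,x_i(t-mk),\qquad t\in\Z .
\]
Since $\sum_ka_k=0$, the filter removes the first two terms of \eqref{eq:cov}, so that
\begin{equation}\label{eq:gamma}
\gamma_{ij}^{m,m'}(h):=\E[x_i^m(t)x_j^{m'}(t+h)]
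=-\frac{\sigma_i\sigma_j}{2}\sum_{k,l}a_ka_l\,w_{ij}(h+mk-m'l).
\end{equation}

It is convenient to forget components, dilations and shifts. Let $\V$ be the space of finite linear combinations of the sequences $x_i^m(\cdot+h)$, $h\in\Z$. Its elements are centered, jointly Gaussian and jointly stationary. For $u,v\in\V$, set
\[
r_{uv}(h)=\E[u(t)v(t+h)].
\]
The following standard bound, proved in Section~\ref{ssec:prelim}, is the only further property of $\V$ that we need.

\begin{lem}\label{lem:decay}
For all $u,v\in\V$, we have $r_{uv}(h)=O(|h|^{-2(q-H^\vee)})$ as $|h|\to\infty$. In particular, $r_{uv}$ is square summable if $q>H^\vee+1/4$.
\end{lem}

\section{The estimators}\label{sec:estim}

The path is observed at $t=1,\ldots,n$, and $\M$ is a fixed finite set of dilations.

\subsection{Power law identities}

For $h\ge0$, the empirical covariances are
\begin{equation}\label{eq:C}
C_{ij}^m(h)=\frac1{n-m\ell-h}\sum_{t=m\ell+1}^{n-h}x_i^m(t)x_j^m(t+h).
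\end{equation}
Let $C_n$ be the vector of all the $C_{ii}^m(0)$ and, for $i<j$, all the $C_{ij}^m(0)$, $C_{ij}^m(m\ell)$, $C_{ji}^m(m\ell)$, with $m\in\M$. Let $\gamma=\E[C_n]$, which does not depend on $n$. The estimators use the following linear functions of $C_n$:
\[
V_i^m=C_{ii}^m(0),\qquad R_{ij}^m=C_{ij}^m(0),\qquad
D_{ij}^m=\tfrac12\big(C_{ji}^m(m\ell)-C_{ij}^m(m\ell)\big).
\]
Put $\pi_{ij}(h)=-\frac12\sum_{k,l}a_ka_l|h+k-l|^{H_i+H_j}$, and take $m'=m$ in \eqref{eq:gamma}. At lag $0$ the terms containing $\eta_{ij}$ cancel by symmetry in $k,l$. At lag $m\ell$ all arguments of $w_{ij}$ are nonnegative. Hence
\begin{equation}\label{eq:power}
\begin{aligned}
\E[V_i^m]&=m^{2H_i}\sigma_i^2\,\pi_{ii}(0),\\
\E[R_{ij}^m]&=m^{H_i+H_j}\sigma_i\sigma_j\,\rho_{ij}\,\pi_{ij}(0),\\
\E[D_{ij}^m]&=m^{H_i+H_j}\sigma_i\sigma_j\,\eta_{ij}\,\pi_{ij}(\ell).
\end{aligned}
\end{equation}
For $s=H_i+H_j\in(0,2)$, a change of variable gives $|y|^s=c_s\int_0^\infty(1-\cos y\omega)\,\omega^{-1-s}d\omega$ with $c_s>0$. Therefore
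\[
\pi_{ij}(0)=\frac{c_s}2\int_0^\infty\Big|\sum_ka_ke^{\ii k\omega}\Big|^2\omega^{-1-s}\,d\omega>0,
\qquad \ii=\sqrt{-1}.
\]
We assume $\pi_{ij}(\ell)\ne0$ for $i<j$. This is implicit in the original method, which divides by this number. Without it, $\gamma$ does not depend on $\eta_{ij}$.

\subsection{Regression}

Given weights $w_v,w_c,w_d\ge0$, the estimator $\widehat H$ is obtained by minimizing
\begin{equation}\label{eq:f}
\begin{aligned}
\sum_{m\in\M}\Big\{&w_v\sum_i\big(\log V_i^m-2H_i\log m-\alpha_i\big)^2\\
&+w_c\sum_{i<j}\big(\log|R_{ij}^m|-(H_i+H_j)\log m-\mu_{ij}\big)^2\\
&+w_d\sum_{i<j}\big(\log|D_{ij}^m|-(H_i+H_j)\log m-\nu_{ij}\big)^2\Big\}
\end{aligned}
\end{equation}
over real $H,\alpha,\mu,\nu$. Terms of weight zero are omitted. We allow any $\M$ and any weights for which this determines $\widehat H$; for example, $|\M|\ge2$ and $w_v>0$ suffice. As a least squares estimator, $\widehat H$ is a linear function of the logarithms in \eqref{eq:f}. Its explicit form is never needed.

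Fix $m_0\in\M$. For $y\in\R^{\M}$, define the signed geometric mean
\[
\gm(y)=\sign(y_{m_0})\prod_{m\in\M}|y_m|^{1/|\M|},
\qquad\text{and let}\quad \bar m=\prod_{m\in\M}m^{1/|\M|}.
\]
Write $V_i,R_{ij},D_{ij}$ for the vectors indexed by $m\in\M$, and $\widehat\pi_{ij}$ for $\pi_{ij}$ computed with $\widehat H$. The remaining estimators are
\begin{equation}\label{eq:est}
\begin{gathered}
\widehat\sigma_i^2=\frac{\gm(V_i)}{\bar m^{2\widehat H_i}\,\widehat\pi_{ii}(0)},\\
\widehat\rho_{ij}=\frac{\gm(R_{ij})}{\bar m^{\widehat H_i+\widehat H_j}\,\widehat\sigma_i\widehat\sigma_j\,\widehat\pi_{ij}(0)},\qquad
\widehat\eta_{ij}=\frac{\gm(D_{ij})}{\bar m^{\widehat H_i+\widehat H_j}\,\widehat\sigma_i\widehat\sigma_j\,\widehat\pi_{ij}(\ell)}.
\end{gathered}
\end{equation}
We set $\theta=(H,\sigma^2,\rho,\eta)\in\R^{p(p+1)}$ and write its estimator as $\widehat\theta=g(C_n)$, with $g=0$ where the formulas are undefined.

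These are the estimators of \citet{AC11}, up to one sign. Their printed rule gives $\widehat\eta_{ij}$ the sign of $-D_{ij}^{m_0}$, which agrees with \eqref{eq:est} when $\widehat\pi_{ij}(\ell)<0$. When $\pi_{ij}(\ell)>0$, as for $a=(1,-1)$ and $H_i+H_j>1$, identity \eqref{eq:power} shows that the printed rule estimates $-\eta_{ij}$.

\section{Convergence analysis}\label{sec:conv}

The original hypothesis that all $\rho_{ij}$ and $\eta_{ij}$, $i<j$, are nonzero implies the following weaker one, which is empty when $w_c=w_d=0$:
\begin{equation}\label{eq:W}
\text{for all } i<j,\qquad \rho_{ij}\ne0\ \text{ if } w_c>0,\qquad \eta_{ij}\ne0\ \text{ if } w_d>0. \tag{W}
\end{equation}
Almost sure convergence requires no relation between $q$ and the Hurst exponents.

\begin{prop}\label{prop:as}
For every $q\ge1$, $C_n\to\gamma$ almost surely. Under \eqref{eq:W}, we have $g(\gamma)=\theta$, and $\widehat\theta\to\theta$ almost surely.
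\end{prop}

For the central limit theorem, let $\Sigma$ be the matrix whose entry for the coordinates $C_{ij}^m(h)$ and $C_{i'j'}^{m'}(h')$ of $C_n$ is
\begin{equation}\label{eq:Sigma}
\sum_{k\in\Z}\Big[\gamma_{ii'}^{m,m'}(k)\,\gamma_{jj'}^{m,m'}(k+h'-h)
+\gamma_{ij'}^{m,m'}(k+h')\,\gamma_{ji'}^{m,m'}(k-h)\Big].
\end{equation}
This one formula gives all the blocks of the matrix $\Sigma$ of \citet{AC11}.

\begin{prop}\label{prop:clt}
Let $q>H^\vee+1/4$.

\noindent$(i)$ We have $\sqrt n\,(C_n-\gamma)\stackrel{d}{\to}Z\sim\mathcal N(0,\Sigma)$.

\noindent$(ii)$ If all $\rho_{ij}$ and $\eta_{ij}$, $i<j$, are nonzero, then $g$ is differentiable at $\gamma$ and
\[
\sqrt n\,(\widehat\theta-\theta)\stackrel{d}{\to}\mathcal N\big(0,\nabla g(\gamma)\,\Sigma\,\nabla g(\gamma)^\top\big).
\]

\noindent$(iii)$ Under \eqref{eq:W} alone, $\sqrt n\,(\widehat\theta-\theta)\stackrel{d}{\to}\dot g(Z)$. The coordinate of $\dot g(z)$ belonging to a vanishing $\rho_{ij}$, or to a vanishing $\eta_{ij}$, is respectively
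\begin{equation}\label{eq:gdot}
\frac{\gm(R_{ij}(z))}{\bar m^{H_i+H_j}\sigma_i\sigma_j\pi_{ij}(0)}
\qquad\text{or}\qquad
\frac{\gm(D_{ij}(z))}{\bar m^{H_i+H_j}\sigma_i\sigma_j\pi_{ij}(\ell)},
\end{equation}
where $R_{ij}(z)$ and $D_{ij}(z)$ are computed from $z$ in place of $C_n$. Every other coordinate of $g$ is differentiable at $\gamma$, and the corresponding coordinate of $\dot g$ is its differential.
\end{prop}

Proposition~\ref{prop:as} and parts $(i)$ and $(ii)$ are the results of Amblard and Coeurjolly. Part $(iii)$ replaces their remark on vanishing parameters.

The proofs are unchanged if the geometric means in \eqref{eq:est}, including $\bar m$, are taken over a subset of $\M$ containing $m_0$. For the subset $\{m_0\}$ the map $\gm$ is linear, and the conclusion of $(ii)$ then holds under \eqref{eq:W} alone. This version keeps a Gaussian limit under the null hypotheses $\rho_{ij}=0$ and $\eta_{ij}=0$.

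\section{An example with vanishing parameters}\label{sec:example}

The following example shows that neither the hypothesis of Proposition~\ref{prop:clt}~$(ii)$ nor condition \eqref{eq:W} can simply be removed.

\begin{prop}\label{prop:ex}
Let $x_1,x_2$ be independent fractional Brownian motions with $H_1=H_2=1/4$ and $\sigma_1=\sigma_2=1$, so that $\rho_{12}=\eta_{12}=0$. Take $a=(1,-1)$, $\M=\{1,2\}$ and $w_v=1$.

\noindent$(i)$ If $w_c=w_d=0$, the limit laws of $\sqrt n\,\widehat\rho_{12}$ and $\sqrt n\,\widehat\eta_{12}$ are not Gaussian. In particular, $g$ is not differentiable at $\gamma$.

\noindent$(ii)$ If $w_c+w_d>0$, then $\widehat H$ does not converge to $H$ in probability.
\end{prop}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:decay} and Gaussian identities}\label{ssec:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
By bilinearity, it suffices to bound \eqref{eq:gamma}. For large $|h|$, expand $w_{ij}(h+mk-m'l)$ about $h$ to order $2q-1$. Every monomial $k^bl^{b'}$ of the Taylor polynomial has $b<q$ or $b'<q$, so its sum against $a_ka_l$ is zero. The remainder is $O(|h|^{H_i+H_j-2q})$, the order of the $2q$-th derivative of $w_{ij}$.
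\end{proof}

Let $(X,Y_1,\ldots,Y_N)$ be a centered Gaussian vector, possibly degenerate. If $F$ is smooth, and $F$ and its gradient grow at most polynomially, then
\begin{equation}\label{eq:ibp}
\E[XF(Y)]=\sum_s\E[XY_s]\,\E[\partial_sF(Y)].
\end{equation}
This is the usual Gaussian integration by parts: write the vector as a linear image of independent standard normal variables and integrate by parts in each. When $F$ is a product of three coordinates, it gives Isserlis' formula
\begin{equation}\label{eq:iss}
\Cov(Y_1Y_2,Y_3Y_4)=\E[Y_1Y_3]\,\E[Y_2Y_4]+\E[Y_1Y_4]\,\E[Y_2Y_3].
\end{equation}

We use two more remarks. First, by a shift of time in \eqref{eq:C}, each coordinate of $C_n$ has the form
\begin{equation}\label{eq:form}
\frac1{n-d}\sum_{t=1}^{n-d}u(t)v(t),\qquad u,v\in\V,\quad d\ \text{fixed}.
\end{equation}
Second, $4uv=(u+v)^2-(u-v)^2$, so every such product is a linear combination of squares of elements of $\V$.

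\subsection{Proof of Proposition~\ref{prop:as}}\label{ssec:as}

By these two remarks, $C_n\to\gamma$ will follow if $T_n/n\to r_{uu}(0)$ almost surely, where $T_n=\sum_{t=1}^nu(t)^2$ and $u\in\V$. We use the classical argument by subsequences and monotonicity, as in \citet{Ete81}. By \eqref{eq:iss} and Lemma~\ref{lem:decay},
\[
\Var(T_n/n)\le\frac2n\sum_{|k|<n}r_{uu}(k)^2=O(n^{-\delta}),
\qquad \delta=\min\{4(q-H^\vee),1/2\}>0 .
\]
Take $n_j=j^b$ with an integer $b>1/\delta$. The variances along this subsequence are summable, so $T_{n_j}/n_j\to r_{uu}(0)$ almost surely. Since $T_n$ is nondecreasing and $n_{j+1}/n_j\to1$, the whole sequence has the same limit.

Now assume \eqref{eq:W}. By \eqref{eq:power}, the logarithms in \eqref{eq:f} are smooth functions of $C_n$ near $\gamma$, and at $C_n=\gamma$ the true $H$ fits them exactly. So $\widehat H$ is smooth near $\gamma$ and equals $H$ at $\gamma$. Since $\gm\big((cm^s)_{m\in\M}\big)=c\,\bar m^s$ for all real $c$ and $s$, substituting \eqref{eq:power} in \eqref{eq:est} gives $g(\gamma)=\theta$. The map $\gm$ is continuous everywhere, and smooth where no coordinate vanishes. Hence the denominators in \eqref{eq:est} are smooth and nonzero near $\gamma$, and $g$ is continuous there. Thus $g(C_n)\to\theta$ almost surely. \qed

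\subsection{Proof of Proposition~\ref{prop:clt}}\label{ssec:clt}

$(i)$ The proof has three steps.

\medskip\noindent\emph{Step 1: a variance bound, uniform in the lag.}
For $u,v\in\V$ and $|k|<n$, let
\[
\widehat r_{uv}(k)=\frac1n\sum_{t:\ 1\le t,\,t+k\le n}u(t)v(t+k).
\]
Its mean is $(1-|k|/n)\,r_{uv}(k)$. By \eqref{eq:iss} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:var}
\begin{aligned}
\Var\widehat r_{uv}(k)&\le\frac1n\sum_{j\in\Z}\big|r_{uu}(j)r_{vv}(j)+r_{uv}(k+j)r_{uv}(k-j)\big|\\
&\le\frac{\|r_{uu}\|_2\|r_{vv}\|_2+\|r_{uv}\|_2^2}{n}.
\end{aligned}
\end{equation}
The numerator is finite by Lemma~\ref{lem:decay}, and does not depend on $k$.

\medskip\noindent\emph{Step 2: reduction to squares.}
Let $P(t)$ be the vector of the products $u(t)v(t)$ in \eqref{eq:form}. Then $\E[P(t)]=\gamma$, and $\Sigma=\sum_k\Cov(P(0),P(k))$ by \eqref{eq:iss}, the series being absolutely convergent. The weights of the average \eqref{eq:form} differ from the uniform weights on $\{1,\ldots,n\}$ by $2d/n$ in total. Therefore
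\begin{equation}\label{eq:edge}
\sqrt n\,(C_n-\gamma)-\frac1{\sqrt n}\sum_{t=1}^n(P(t)-\gamma)\longrightarrow0\quad\text{in }L^2 .
\end{equation}
Fix a vector $\xi$, and write $\xi^\top P(t)=\sum_{u\in\U}c_u\,u(t)^2$ with $\U\subset\V$ finite and $c_u\in\R$. By the Cram\'er--Wold device, it suffices to show that
\[
S_n:=\frac1{\sqrt n}\sum_{t=1}^n\sum_{u\in\U}c_u\big(u(t)^2-r_{uu}(0)\big)\stackrel{d}{\to}\mathcal N(0,\tau^2),
\]
where, by \eqref{eq:iss},
\[
\tau^2:=\xi^\top\Sigma\xi=2\sum_{u,v\in\U}c_uc_v\sum_{k\in\Z}r_{uv}(k)^2 .
\]

\medskip\noindent\emph{Step 3: integration by parts.}
Apply \eqref{eq:ibp} with $X=u(t)$ and $F=u(t)e^{\ii\lambda S_n}$, viewed as a function of the variables $v(s)$, $v\in\U$, $1\le s\le n$. This gives
\[
\E\big[(u(t)^2-r_{uu}(0))e^{\ii\lambda S_n}\big]
=\frac{2\ii\lambda}{\sqrt n}\sum_{v\in\U}\sum_{s=1}^nc_v\,r_{uv}(s-t)\,\E\big[u(t)v(s)e^{\ii\lambda S_n}\big].
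\]
Multiply by $\ii c_u/\sqrt n$, sum over $u$ and $t$, and group the terms by the lag $k=s-t$. For $\varphi_n(\lambda)=\E[e^{\ii\lambda S_n}]$, we obtain
\begin{equation}\label{eq:ode}
\varphi_n'(\lambda)=-\lambda\,\E[G_ne^{\ii\lambda S_n}],\qquad
G_n=2\sum_{u,v\in\U}c_uc_v\sum_{|k|<n}r_{uv}(k)\,\widehat r_{uv}(k).
\end{equation}
By dominated convergence, $\E[G_n]\to\tau^2$. By the triangle inequality and \eqref{eq:var}, there is a constant $K$ such that
\[
\E\big|G_n-\E[G_n]\big|\le\frac K{\sqrt n}\sum_{u,v\in\U}\sum_{|k|<n}|r_{uv}(k)|.
\]
This tends to zero by Lemma~\ref{lem:decay}, because $2(q-H^\vee)>1/2$. Thus $\E|G_n-\tau^2|\to0$, and by \eqref{eq:ode},
\[
\frac d{d\lambda}\Big(e^{\tau^2\lambda^2/2}\varphi_n(\lambda)\Big)
=\lambda e^{\tau^2\lambda^2/2}\,\E\big[(\tau^2-G_n)e^{\ii\lambda S_n}\big]\longrightarrow0
\]
uniformly on bounded intervals. Since $\varphi_n(0)=1$, we get $\varphi_n(\lambda)\to e^{-\tau^2\lambda^2/2}$ for every $\lambda$. L\'evy's continuity theorem proves $(i)$, whether or not $\Sigma$ is singular.

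\medskip
$(ii)$ We saw in Section~\ref{ssec:as} that $\widehat H$ and the denominators in \eqref{eq:est} are smooth near $\gamma$. By \eqref{eq:power}, the numerator belonging to a nonzero parameter is $\gm$ of a vector with no zero coordinate at $\gamma$, so it is smooth there too. Hence $g$ is differentiable at $\gamma$, and the delta method applies.

\medskip
$(iii)$ Let $Z_n=\sqrt n(C_n-\gamma)$. The argument for $(ii)$ covers every coordinate except the vanishing $\rho_{ij}$ and $\eta_{ij}$. If $\rho_{ij}=0$, then $R_{ij}(\gamma)=0$, and homogeneity gives $\sqrt n\,\gm(R_{ij}(C_n))=\gm(R_{ij}(Z_n))$. The same holds for $D_{ij}$ if $\eta_{ij}=0$. The denominators in \eqref{eq:est} converge almost surely to those in \eqref{eq:gdot}. So $\sqrt n(\widehat\theta-\theta)-\dot g(Z_n)\to0$ in probability, and we conclude by $(i)$ and the continuity of $\dot g$. \qed

\subsection{Proof of Proposition~\ref{prop:ex}}

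Superscripts on $V$, $R$ and $D$ denote dilations. By Proposition~\ref{prop:clt}~$(i)$, the vector $\sqrt n\,(R_{12}^1,R_{12}^2,2D_{12}^1,2D_{12}^2)$ has a centered Gaussian limit $(N_1,\ldots,N_4)$. By \eqref{eq:edge} and the formula for $\Sigma$ in Step~2, its covariance matrix converges as well. We first show that the limit is nondegenerate.

Let $e_i(t)=x_i(t)-x_i(t-1)$, let $r$ be the common covariance function of $e_1$ and $e_2$, and put $W_h=n^{-1/2}\sum_{t=1}^ne_1(t)e_2(t+h)$. The filtered signal at dilation $2$ is $e_i(t)+e_i(t-1)$. Up to edge terms tending to zero in $L^2$, the four coordinates are therefore
\begin{gather*}
W_0,\qquad W_{-1}+2W_0+W_1,\qquad W_{-1}-W_1,\\
(W_{-1}+2W_{-2}+W_{-3})-(W_1+2W_2+W_3).
\end{gather*}
These four linear forms are linearly independent. A nontrivial combination of them is thus $\sum_hb_hW_h$, with $b\ne0$ finitely supported. By independence of $e_1$ and $e_2$, its variance tends to $\sum_k\big(\sum_hb_h\,r(k+h)\big)^2$. This is positive by Parseval's identity, because $r\neq0$ and a nonzero trigonometric polynomial has finitely many zeros in a period.

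\medskip
$(i)$ Here $\pi_{12}(1)=2^{-1/2}-1\ne0$. By \eqref{eq:gdot}, the two limits are nonzero multiples of $\gm(N_1,N_2)$ and $\gm(N_3,N_4)$. Let $T$ be either of these. It is symmetric, and $\E[|T|^{-1}]<\infty$, since $|y_1y_2|^{-1/2}$ is integrable against a Gaussian density on $\R^2$. For any centered Gaussian variable, including the constant zero, that expectation is infinite. So $T$ is not Gaussian, and by the delta method $g$ cannot be differentiable at $\gamma$.

\medskip
$(ii)$ Let $s_i=\log_2(V_i^2/V_i^1)$, $s_R=\log_2|R_{12}^2/R_{12}^1|$ and $s_D=\log_2|D_{12}^2/D_{12}^1|$. After minimization over the intercepts, \eqref{eq:f} is a positive multiple of
\[
(s_1-2H_1)^2+(s_2-2H_2)^2+w_c(s_R-H_1-H_2)^2+w_d(s_D-H_1-H_2)^2 .
\]
Since $s_1+s_2\to1$ almost surely, the minimizer satisfies
\begin{align*}
\widehat H_1+\widehat H_2&=\frac{s_1+s_2+w_cs_R+w_ds_D}{2+w_c+w_d}\\
&\stackrel{d}{\to}\frac{1+w_c\log_2|N_2/N_1|+w_d\log_2|N_4/N_3|}{2+w_c+w_d}.
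\end{align*}
This limit is not constant, because $(N_1,\ldots,N_4)$ has a positive density on $\R^4$. \qed

\end{document}
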